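# Efficiency of polynomial rules for estimating a normal mean in a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim\mathcal N_p(\theta,I)$, where $\theta$ lies in a known closed convex set $K$, and let $R$ be the minimax risk under squared error loss. Linear rules are nearly minimax on intervals and balls, but not on general convex sets. We determine, up to logarithmic factors and in the worst case over $K$, the degree at which polynomial rules become efficient. For every $K$ and $0<\varepsilon\le1$, some polynomial rule of degree at most $C_\varepsilon(1+R)\log^{10}(2+R)$ has maximum risk at most $(1+\varepsilon)R$. The dimension and the diameter of $K$ do not enter. For every $n\ge1$, some rule of degree at most $n$ has maximum risk at most $2R+CR^2\log^{13}(2+R)/n$. On $\ell_1$ balls, the dependence on $R$ and $n$ in both results is attained up to logarithmic factors. It follows that for $n\le p$ the largest ratio of the degree-$n$ minimax risk to the minimax risk, over convex sets in $\mathbf R^p$, is $\sqrt{p/n}$ up to powers of $\log p$.

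**Key Words:** polynomial rule, minimax risk, convex parameter set, Gaussian width, low-degree estimation.

**AMS subject classification:** 62C20, 41A10, 52A23.

## 1 Introduction

An exact minimax rule for a restricted normal mean can seldom be written down, so one asks what is lost by insisting on a rule of simple algebraic form. On an interval, linear rules lose at most 25% (Donoho, Liu and MacGibbon (1990)). Vidakovic and DasGupta (1992) obtained 7.4% in the $\Gamma$-minimax problem with symmetric unimodal priors. They then pursued two extensions: polynomial rules on an interval, following Ghosh (1964), and linear rules on a ball in $\mathbf R^p$. Together these raise the question treated here. On an arbitrary convex set, how large must the degree be before polynomial rules are efficient?

We allow all priors, so the criterion is ordinary minimaxity. The model is

$$\left\{\begin{array}{c} X=\theta+Z,\quad Z\sim\mathcal N_p(0,I),\\ \theta\in K,\ \ K\subset\mathbf R^p \text{ closed and convex, with more than one point},\\ \text{loss } |\delta-\theta|^2 .\end{array}\right. \tag{1}$$

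Let $R=R(K)$ be the minimax risk, and let $R_n=R_n(K)$ be the minimax risk among rules whose coordinates are polynomials in $X$ of total degree at most $n$. The ratio $\rho_n=R_n/R$ measures the loss of efficiency. Throughout,

$$N=1+R,\qquad \ell=\log(eN),$$

and $C,c$ are positive absolute constants whose values may change from line to line.

Much is known about $n=1$. Donoho, Liu and MacGibbon (1990) show that $\rho_1\le1.25$ on compact, orthosymmetric, quadratically convex sets. Javanmard and Zhang (2012) show that $\rho_1=O(\log k)$ on symmetric polytopes with $k$ facets. On $\ell_1$ balls $\rho_1$ can be of order $\sqrt{p/\log p}$ (Donoho and Johnstone (1994a)). For general convex sets, Neykov (2022) determines $R$ up to constants by local entropy, and Neykov (2025, 2026) gives efficient near-optimal estimators for certain classes of bodies.

The degree of a rule is also widely used as a proxy for its computational cost (Schramm and Wein (2022)). The result closest to ours in that literature is due to Fu, Jones, Sohn and Wein (2026, Appendix E). In the spiked Wigner model, at almost every signal strength, a degree proportional to the length of the spike suffices to approach the Bayes risk.

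We prove that in model (1) the degree required is governed by the minimax risk itself. For $0<\varepsilon\le1$,

$$\rho_n\le1+\varepsilon\qquad\text{whenever}\qquad n\ge CN\varepsilon^{-8}\log^{10}(eN/\varepsilon). \tag{2}$$

For all $n\ge1$,

$$R_n\le 2R+C\,\frac{R^2\ell^{13}}{n}. \tag{3}$$

On suitable $\ell_1$ balls a degree proportional to $R$ is necessary even for efficiency within a constant factor, and the term $R^2/n$ is attained up to a logarithm. In terms of the dimension, for $1\le n\le p$,

$$c\sqrt{\frac{p}{n\log(ep/n)}}\ \le\ \sup_{K\subset \mathbf R^p}\rho_n(K)\ \le\ C\sqrt{\frac pn}\,\log^7(ep). \tag{4}$$

Thus, under a convex constraint and up to logarithms, the gap between low-degree rules and optimal rules is at most quadratic, and it closes at degree $R$. Convexity is essential (Remark 5.1). These are existence results, and we do not claim that the rules can be found in polynomial time.

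Section 2 shows that a smoothed rule can be replaced by a polynomial whose degree is about the Gaussian width of the parameter set. That width may be far larger than $R$. Section 3 shows that the excess comes from a Euclidean ball and a subspace of dimension about $R$. In Section 4 the subspace is handled by adding a large random vector to the observation and subtracting it from the estimate, which by convexity costs almost nothing. This gives (2) and (3). Section 5 contains the lower bounds. Quoted results and the longest proof are in the Appendix.

We write $B$ for the Euclidean unit ball, $G,G',Z,Z'$ for independent standard normal vectors, and $\|U\|_2=(E|U|^2)^{1/2}$. The Gaussian width of a bounded set is $w(T)=E\sup_{a\in T}|\langle G,a\rangle|$.

## 2 Polynomial versions of smoothed rules

No convexity is needed in this section. The idea is to replace a normal density by a nearby function whose Fourier transform vanishes outside a multiple of the polar of the parameter set.

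**Theorem 2.1** *Let $h:\mathbf R^p\to\mathbf R^p$ be measurable with $|h|\le M$. Let $\Sigma$ be positive definite, let $0<\eta\le1$, and put*

$$g(x)=E\,h(x+W),\qquad W\sim\mathcal N_p(0,\Sigma+\eta I).$$

*Suppose $\Sigma^{-1/2}\Theta\subset T+\beta B$ with $T$ bounded, and let $L=\log(e+M/\eta)$. If*

$$n\ge\frac C\eta\left(w(T)\sqrt L+\beta^2+L\right), \tag{5}$$

*then there is a polynomial map $q$ of degree at most $n$ such that $\|q(\theta+Z)-g(\theta+Z)\|_2\le\eta$ for every $\theta\in\Theta$.*

**Proof:** (i) Let $\xi=\frac12\Sigma^{-1/2}G$, and let $\psi_0$ be the square root of its density. The unitary Fourier transform $\varphi_0$ of $\psi_0$ is the square root of the $\mathcal N_p(0,\Sigma)$ density. Put

$$\Omega=\{x:\ |\langle x,\Sigma^{1/2}a\rangle|\le\lambda\ \text{ for all }a\in T\},\qquad\lambda=Cw(T)\sqrt L .$$

By (A3), $\Pr(\xi\notin\Omega)\le(\eta/4M)^2$. Let $\varphi$ be the Fourier transform of the even function $\psi_0\mathbf 1_\Omega$. It is entire, and real on $\mathbf R^p$. By Plancherel's theorem,

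$$\int|\varphi^2-\varphi_0^2|\le2\Pr(\xi\notin\Omega)^{1/2}\le\frac{\eta}{2M}.$$

Define $f=h*\varphi^2$ and $g_1(x)=Ef(x+\sqrt\eta Z')$. Then $|g_1-g|\le\eta/2$ everywhere.

(ii) Plancherel's theorem also gives $\int|\varphi(x+iy)|^2dx=E\,e^{2\langle y,\xi\rangle}\mathbf 1_\Omega(\xi)$. This is locally bounded in $y$, so $f$ extends to an entire function, bounded whenever the imaginary part of its argument is bounded.

Fix $\theta=\Sigma^{1/2}(a+u)\in\Theta$, with $a\in T$ and $|u|\le\beta$. For $x\in\mathbf R^p$ and real $|t|\le\sqrt2$,

$$|f(x+it\theta)|\le Me^{3\lambda}E\,e^{t\langle u,G\rangle}\le Me^{3\lambda+\beta^2}=:M_1 . \tag{6}$$

(iii) Put $s=\sqrt{1+\eta}$ and $F(\zeta)=Ef(\zeta+sZ)$. Then $F$ is entire, and $F(x)=Eg_1(x+Z)$ for real $x$. Expand $F=\sum_kF_k$ into homogeneous polynomials. Gaussian smoothing is a bijection on the polynomials of degree at most $n$, so there is such a polynomial $q$ with $Eq(x+Z)=\sum_{k\le n}F_k(x)$ for all $x$. It does not depend on $\theta$.

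For each multi-index $\alpha$ and complex $z$,

$$z^{|\alpha|}(\partial^\alpha F)(z\theta)=\sum_kz^k\,\partial^\alpha F_k(\theta).$$

Apply Parseval's identity on the circle $|z|=s$, and then (A5) and (6):

$$\sum_\alpha\frac1{\alpha!}\sum_ks^{2k}|\partial^\alpha F_k(\theta)|^2=\frac1{2\pi}\int_0^{2\pi}E|f(se^{it}\theta+sZ)|^2dt\le M_1^2 .$$

By (A5) again and the Cauchy–Schwarz inequality,

$$E|g_1(\theta+Z)-q(\theta+Z)|^2=\sum_\alpha\frac1{\alpha!}\Big|\sum_{k>n}\partial^\alpha F_k(\theta)\Big|^2\le M_1^2\sum_{k>n}s^{-2k}=\frac{M_1^2}{\eta(1+\eta)^n}.$$

Under (5) this is at most $\eta^2/4$. □

For a bounded random vector $U$ independent of $Z$, let

$$r(U,v)=E\,\big|U-E[U\mid U+\sqrt vZ]\big|^2$$

be the Bayes risk at noise variance $v$. It is nondecreasing in $v$.

**Corollary 2.1** *Let $\theta$ have any prior supported on a set of Gaussian width $w$, and let $0<\eta\le1$. Some polynomial in $X$ of degree at most $C\eta^{-3/2}(1+w)\log(e(1+w)/\eta)$ has Bayes risk at most $\big(r(\theta,1+2\eta)^{1/2}+\eta\big)^2$.*

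**Proof:** In Theorem 2.1 take $\Sigma=\eta I$ and $\beta=0$, and let $h$ be the Bayes rule at noise variance $1+2\eta$. Then $M\le Cw$ by (A3), and $E|g(X)-\theta|^2\le r(\theta,1+2\eta)$ by Jensen's inequality. □

## 3 Minimax risk and the shape of the parameter set

Let $J(U,v)$ be the mutual information between $U$ and $U+\sqrt vZ$. We use the following elementary bound for least squares. Let $S$ be finite, let $h(y)$ be a point of $S$ nearest to $y$, and suppose $|\theta-a|\le\beta$ for some $a\in S$. With $y=\theta+\sqrt vZ$, the inequality $|y-h(y)|\le|y-a|$ gives $|h(y)-\theta|^2\le\beta^2+2\sqrt v\langle Z,h(y)-a\rangle$. Hence

$$E|h(\theta+\sqrt vZ)-\theta|^2\le\beta^2+2\sqrt v\,w(S). \tag{7}$$

**Lemma 3.1** *Let $U$ and $U'$ be bounded random vectors with any joint distribution.*

*(a) If $U\in tK$ with $t>0$, then $r(U,v)\le\max(t^2,v)R$.*

*(b) If $EU=0$ and $|U|=a$ almost surely, then $r(U,1)\ge a^2-a^4$.*

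*(c) If $U\in S+\beta B$ with $S$ finite, then $J(U,v)\le3w(S)/\sqrt v+\beta^2/v$.*

*(d) If $0<\eta\le1$ and $1\le v\le3$, then*

$$r(U+U',v)\le(1+2\eta)^3\,r(U,v+3\eta)+\frac{100}{\eta}J(U',\eta^2).$$

**Proof:** (a) By monotonicity we may assume $v\ge t^2$. By convexity, $U/\sqrt v$ then lies in a translate of $K$, and $r(U,v)=v\,r(U/\sqrt v,1)\le vR$.

(b) The posterior mean has length at most $2a$ times the total variation distance between the posterior and the prior. By Pinsker's inequality its second moment is at most $2a^2J(U,1)\le a^4$.

(c) For an $S$-valued vector $U_1$, (7) and (A1) give $J(U_1,v)\le2w(S)/\sqrt v$. For $|U_2|\le\beta$, (A1) gives $J(U_2,v)\le\beta^2/(2v)$. Write $U=U_1+U_2$ and apply (A2) with variances $v/2$ and $v/2$.

(d) Put $Y=U+U'$. Applying (A2) to $Y=U+U'$ and to $U=Y-U'$ gives

$$J(Y,v+\eta^2)-J(Y,v+\eta+\eta^2)\le J(U,v)-J(U,v+\eta+2\eta^2)+2J(U',\eta^2).$$

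By (A1), the left side is at least $\eta\,r(Y,v)/(2(v+2\eta)^2)$. The difference on the right is at most $(\eta+2\eta^2)\,r(U,v+3\eta)/(2v^2)$. Rearranging proves the claim. □

The next theorem describes the shape of a convex set with a given minimax risk.

**Theorem 3.1** *Let $K$ be compact and convex. There are a subspace $H$ and a finite set $S\subset H^\perp$ such that, with $P$ the orthogonal projection onto $H^\perp$,*

$$\dim H\le CN\ell^3,\qquad w(S)\le CN\ell^3,\qquad P(K-K)\subset S+8\sqrt N\,B. \tag{8}$$

The proof is in the Appendix.

**Remark 3.1** *Conversely, if $PK\subset S+\beta B$, then (7) gives $R\le\dim H+\beta^2+2w(S)$. So for $R\ge1$ the best such decomposition determines $R$ within a factor $C\ell^3$. For other relations between Gaussian width, least squares over nets and minimax risk, see Pathak and Zhivotovskiy (2026).*

## 4 Efficiency of polynomial rules

It suffices to prove the results of this section for compact $K$. Indeed, put $K_j=K\cap jB$. Then $R(K_j)\le R(K)$, and all our bounds on risks and degrees increase with $R$. Also $R_n(K)=\sup_jR_n(K_j)$, because a bound on the risk at a single point bounds the coefficients of a polynomial rule, and we may pass to a convergent subsequence.

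We treat small $R$, large $n$, and the remaining values of $n$ in turn.

### 4.1 Small $R$

**Lemma 4.1** *If $R<1/4$, then $R_n\le R/(1-2R)$ for all $n$.*

**Proof:** Let $a$ be the radius of the smallest ball containing $K$, and take its center as the origin. The rule $\delta=0$ has maximum risk $a^2$. The origin is the mean of a distribution on the points of $K$ of length $a$. Shrinking this distribution by a factor $t\le1$ and applying Lemma 3.1(b) gives $R\ge t^2a^2-t^4a^4$. Since $R<1/4$, we must have $a^2<1/2$. Taking $t=1$ now gives first $a^2\le2R$ and then $R\ge a^2(1-2R)$. □

### 4.2 Large $n$

**Theorem 4.1** *In model (1), if $0<\eta\le1$ and $n\ge CN\eta^{-4}\log^{10}(eN/\eta)$, then $R_n\le R+\eta N$.*

**Proof:** It is enough to obtain $R+C\eta N$. The Bayes risk of a polynomial rule is convex in its coefficients, and affine and weakly continuous in the prior. The priors on $K$ form a compact convex set. By the minimax theorem (Sion (1958)), it therefore suffices to fix a prior for $\theta$ and find a polynomial rule with Bayes risk at most $R+C\eta N$.

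Take $H,S,P$ from Theorem 3.1. Put $Q=I-P$, $\beta=8\sqrt N$ and $L=\log(eN/\eta)$. Let $d=CN\ell^3$ be an upper bound for both $\dim H$ and $w(S)$.

*(i) A large random shift.* Let $D=QK$. Translate $K$ so that $0\in K$ and the centroid of $D$ is $0$. Then $PK\subset S+\beta B$. By (A6) there is a positive definite operator $\Lambda$ on the span of $D$ such that

$$E\|\Lambda G\|_D\le1,\qquad w(\Lambda^{-1}D)\le Cd\log^3(2d)\le CN\ell^6. \tag{9}$$

Here $\|\cdot\|_D$ is the gauge of $D$, and $G$ is standard normal in the span of $D$ and independent of $\theta$. Put

$$t=\eta^3/\ell^3,\qquad\tau=t/(C\sqrt L),\qquad V=\tau\Lambda G,\qquad V_1=V\,\mathbf 1(V\in tD).$$

If $D=\{0\}$, take $V=0$.

Let $M=\sup_{x\in K}|Px|+d/\eta$. By (A3), $M\le Cd/\eta$, so $\log(e+M/\eta)\le CL$. By (A3) again, the constant in $\tau$ can be chosen so that

$$\Pr(V\ne V_1)\le\eta/(2M). \tag{10}$$

*(ii) The shifted problem is hardly more difficult.* Let $b$ be the point of least length in $K$ with $Qb=V_1/t$. Then

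$$U:=\theta+V_1=(\theta+tb)-tPb .$$

The first term lies in $(1+t)K$, and $tPb$ lies in $tS+t\beta B$. Parts (d), (a) and (c) of Lemma 3.1 give

$$r(U,1+2\eta)\le(1+C\eta)R+\frac{100}\eta\left(\frac{3t\,w(S)}\eta+\frac{t^2\beta^2}{\eta^2}\right)\le R+C\eta N. \tag{11}$$

*(iii) Removing the shift.* Put $Z^*=Z+\sqrt{2\eta}Z'$ and

$$Y=U+Z^*=X+V_1+\sqrt{2\eta}Z'.$$

Since $V_1\in H$, we have $E[U\mid Y]=QY+E[P\theta-QZ^*\mid Y]$. Define

$$h(Y)=E\big[P\theta-QZ^*\,\mathbf 1(|QZ^*|\le d/\eta)\ \big|\ Y\big],$$

choosing a version with $|h|\le M$. The discarded part of $QZ^*$ has second moment at most $\eta^2d^{-2}E|QZ^*|^4\le27\eta^2$. By (11),

$$\|QY+h(Y)-U\|_2\le(R+C\eta N)^{1/2}+6\eta .$$

Now take the conditional expectation given $(\theta,X)$. The shift cancels in the linear part, because $QY-U=QX-\theta+\sqrt{2\eta}\,QZ'$. By (10), the conditional expectation of $h(Y)$ is within $\eta$ of $g(X)$, where

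$$g(x)=E\,h(x+V+\sqrt{2\eta}Z').$$

Jensen's inequality yields

$$\|QX+g(X)-\theta\|_2\le(R+C\eta N)^{1/2}+7\eta. \tag{12}$$

*(iv) Passing to a polynomial.* The function $g$ has the form required in Theorem 2.1, with $\Sigma=\mathrm{Cov}(V)+\eta I$. Since $K\subset D+S+\beta B$,

$$\Sigma^{-1/2}K\subset T+\beta\eta^{-1/2}B,\qquad T=\Sigma^{-1/2}D+\eta^{-1/2}S .$$

On the span of $D$ we have $\Sigma^{-1}\le\tau^{-2}\Lambda^{-2}$. By (A4), (8) and (9),

$$w(T)\le\tau^{-1}w(\Lambda^{-1}D)+\eta^{-1/2}w(S)\le CN\eta^{-3}\ell^9\sqrt L .$$

As $\ell\le L$, condition (5) holds for $n\ge CN\eta^{-4}L^{10}$. Let $q$ be the resulting polynomial. By (12), the rule $QX+q(X)$ has Bayes risk at most

$$\big((R+C\eta N)^{1/2}+8\eta\big)^2\le R+C\eta N.\qquad\square$$

**Theorem 4.2** *In model (1), if $0<\varepsilon\le1$ and $n\ge CN\varepsilon^{-8}\log^{10}(eN/\varepsilon)$, then $\rho_n\le1+\varepsilon$.*

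**Proof:** If $R<\varepsilon/4$, use Lemma 4.1. Otherwise $N\le5R/\varepsilon$, and we use Theorem 4.1 with $\eta=\varepsilon^2/5$. □

### 4.3 Small and moderate $n$

For lower degrees we add more noise. This reduces the width relative to the noise, and so reduces the degree.

**Theorem 4.3** *In model (1), $R_n\le2R+CR^2\ell^{13}/n$ for every $n\ge1$.*

**Proof:** By Lemma 4.1 and by Theorem 4.2 with $\varepsilon=1$, we may assume $R\ge1/4$ and $n\le CN\ell^{10}$. Then $N\le5R$ and $N\ell^3\le CN^2\ell^{13}/n$. It therefore suffices to prove

$$R_n\le C\left(N\ell^3+N^2\ell^7/n\right). \tag{13}$$

Translate $K$ so that $0\in K$, and let $H,S,P,Q,\beta$ be as before. Let $C_1$ be a large absolute constant.

If $n<C_1\ell$, use the linear rule $QX$. Its risk is at most $\dim H+(Cw(S)+\beta)^2\le CN^2\ell^6$, which gives (13).

If $n\ge C_1\ell$, put $\sigma=\max(1,C_1N\ell^4/n)$. Apply Theorem 2.1 in the space $H^\perp$, with $\Theta=PK$, $\Sigma=\sigma^2I$, $\eta=1$, and $h$ the nearest point map onto $S$. The right side of (5) is at most

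$$C\big(N\ell^4/\sigma+N/\sigma^2+\ell\big)\le n .$$

By (7) and Jensen's inequality, $E|g(PX)-P\theta|^2\le\beta^2+2(\sigma^2+2)^{1/2}w(S)$ for every $\theta\in K$. Hence the rule $QX+q(PX)$ has risk at most $C\sigma N\ell^3$, which again gives (13). □

## 5 Lower bounds

**Theorem 5.1** *Let $1\le n\le p$, let $m=\sqrt{np}$, and let $K=\{\theta\in\mathbf R^p:\sum|\theta_i|\le m\}$. Then*

$$R_n\ge cp,\qquad m/8\le R\le2m\sqrt{\log(ep/n)} .$$

**Proof:** The set $K$ supports the prior under which $\lfloor m\rfloor$ coordinates are independently $\pm2^{-1/2}$ with equal probabilities, and the others vanish. Lemma 3.1(b) gives $R\ge\lfloor m\rfloor/4\ge m/8$.

Soft thresholding at $\lambda$ has risk at most

$$e^{-\lambda^2/2}+\min(\theta_i^2,1+\lambda^2)\le e^{-\lambda^2/2}+|\theta_i|\sqrt{1+\lambda^2} \tag{14}$$

in coordinate $i$ (see Donoho and Johnstone (1994b)). Taking $\lambda^2=\log(p/n)$ gives the upper bound on $R$.

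To bound $R_n$, put $t_j=(2j-1)\pi/(2n)$. The interpolation formula of M. Riesz (Zygmund (1959), Chapter X) states that every trigonometric polynomial $u$ of degree at most $n$ satisfies

$$u'(0)=\frac1{4n}\sum_{j=1}^{2n}\frac{(-1)^{j+1}u(t_j)}{\sin^2(t_j/2)}.$$

For $j\le n$ let $x_j=\frac m2\sin t_j$. Then $0<x_j\le\min(m/2,\ \pi mj/(2n))$ and $\sin(t_j/2)\ge j/(2n)$. Apply the formula to $u(t)=q(\frac m2\sin t)$, where $q$ is a real polynomial of degree at most $n$. The Cauchy–Schwarz inequality gives

$$q'(0)^2\le C\frac{n^2}{m^2}\sum_{j=1}^nj^{-5/2}\big(q(x_j)^2+q(-x_j)^2\big). \tag{15}$$

Let the coordinates of $\theta$ be independent. Give each of them mass $nj^{-5/2}/(100p)$ at $x_j$ and at $-x_j$, for $j\le n$, adding the masses when points coincide. Put the remaining mass, which exceeds $1/2$, at zero. Then

$$E\sum_i|\theta_i|\le\frac{\pi m}{100}\sum_jj^{-3/2}\le\frac m8 .$$

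So the event $A_i=\{\sum_{k\ne i}|\theta_k|\le m/2\}$ has probability at least $3/4$. On $A_i$ we have $\theta\in K$.

Let $\delta$ be a rule of degree at most $n$, with bias $b(\theta)$. The bias is a polynomial of degree at most $n$. By the Cramér–Rao inequality, the risk in coordinate $i$ is at least $b_i^2+(1+\partial_ib_i)^2$.

Fix all coordinates except $\theta_i$, and let $s$ be the value of $\partial_ib_i$ at $\theta_i=0$. By (15) and $m^2=np$, the average of this risk over $\theta_i$ is at least $cs^2+\frac12(1+s)^2$. This is bounded below by a positive absolute constant. Therefore the maximum risk of $\delta$ over $K$ is at least $c\sum_i\Pr(A_i)\ge cp$. □

**Corollary 5.1** *The bounds (4) hold for $1\le n\le p$.*

**Proof:** The lower bound is immediate from Theorem 5.1. The rule $X$ shows that $R\le R_n\le p$. So by Theorem 4.3,

$$\rho_n\le\min\big(p/R,\ 2+CR\ell^{13}/n\big)\le2+C\sqrt{p\,\ell^{13}/n},$$

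and $\ell\le2\log(ep)$. □

**Discussion:** Take $p=An$ in Theorem 5.1, with $A$ a fixed integer. Then $R$ is of order $n$, while $\rho_n\ge c\sqrt{A/\log(eA)}$. So no degree of order $o(R)$ can guarantee a bounded loss of efficiency on all convex sets. For general $p\ge n$ the theorem gives

$$R_n\ge\frac{cR^2}{n\log(2+R/n)},$$

which matches the second term of (3) up to logarithms. These are worst-case statements, and a particular set may need a much lower degree. We have not optimized the powers of $\varepsilon$ or of the logarithms, and we do not know whether the logarithms in (2) and (3) can be removed.

**Remark 5.1** *Let $K$ be the union of the coordinate axes, which is not convex. By (14) with $\lambda^2=2\log p$, we have $R\le2+2\log p$. A polynomial rule with bounded risk has constant bias along each axis, so $\partial_ib_i(0)=0$ for every $i$. Its risk at the origin is then at least $p$. Thus $R_n=p$ for every $n\ge1$.*

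## 6 Appendix

### 6.1 Information and Bayes risk

The identity of Guo, Shamai and Verdú (2005), written in terms of the noise variance, states that for bounded $U$,

$$J(U,v)=\int_v^\infty\frac{r(U,s)}{2s^2}\,ds. \tag{A1}$$

For bounded $U,U'$ with any joint distribution,

$$J(U+U',v+v')\le J(U,v)+J(U',v'). \tag{A2}$$

To see this, apply the data processing inequality to the pair $(U+\sqrt vZ,\ U'+\sqrt{v'}Z')$, and use subadditivity of information for channels with independent noises.

### 6.2 Gaussian inequalities

Let $f(x)=\sup_{a\in T}\langle x,a\rangle$, where $T$ is bounded and contains $0$. Since $E\langle G,a\rangle_+=|a|/\sqrt{2\pi}$, Gaussian concentration gives, for $s\ge0$,

$$\sup_{a\in T}|a|\le\sqrt{2\pi}\,Ef(G),\qquad\Pr\big(f(G)>(1+\sqrt{2\pi}\,s)Ef(G)\big)\le e^{-s^2/2}. \tag{A3}$$

This applies to gauges and to the supremum defining $w$.

If $A_1,A_2$ are positive semidefinite and $A_1^2\le A_2^2$, then $A_2G$ is distributed as $A_1G$ plus an independent centered vector. By Jensen's inequality,

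$$w(A_1T)\le w(A_2T). \tag{A4}$$

If $u$ is a real or complex vector-valued function of polynomial growth and $\bar u(x)=Eu(x+sZ)$, then Parseval's identity for Hermite polynomials reads

$$E|u(x+sZ)|^2=\sum_\alpha\frac{s^{2|\alpha|}}{\alpha!}|\partial^\alpha\bar u(x)|^2. \tag{A5}$$

Finally, let $D\subset\mathbf R^k$ be a convex body with centroid $0$, not necessarily symmetric. There is a positive definite $\Lambda$ such that

$$E\|\Lambda G\|_D\le1,\qquad w(\Lambda^{-1}D)\le Ck\log^3(2k). \tag{A6}$$

This is the $MM^*$ estimate of Bizeul and Klartag (2025, Corollary 1.7 and (15)), which incorporates the mean width bound of E. Milman (2015). Here $\Lambda$ is a multiple of the square root of the covariance matrix of the uniform distribution on $D$. The case $k=1$ is trivial.

### 6.3 Proof of Theorem 3.1

Several classical devices are used. The simplex of maximal volume in (i) appears in a similar role in Javanmard and Zhang (2012). Step (iii) uses Maurey's sampling argument (Pisier (1981)). Step (iv) uses the interpolation argument behind Pisier's bound on the $K$-convexity constant (Pisier (1989), Chapter 2). Reducing a Gaussian average by discarding a subspace is in the spirit of V. Milman and Pisier (1986).

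**(i) A projection of bounded diameter.** Let $d_0=\lfloor4R\rfloor+1$. The set $K$ contains no $d_0$-dimensional ball of radius $\sqrt{d_0}$. Otherwise a product of symmetric two-point priors at $\pm2^{-1/2}$ would give $R\ge d_0/4$, by Lemma 3.1(b).

Suppose $\dim K\ge d_0$, and take a $d_0$-dimensional simplex of maximal volume in $K$. The reciprocal of its inradius is the sum of the reciprocals of its $d_0+1$ heights. So some height is at most $(d_0+1)\sqrt{d_0}$. By maximality, all of $K$ lies within that distance of the affine hull of the corresponding facet. Let $H_0$ be the subspace parallel to that facet. If $\dim K<d_0$, let $H_0$ be parallel to the affine hull of $K$.

Let $Q_0$ and $P_0$ be the projections onto $H_0$ and $H_0^\perp$. In either case $\dim H_0<d_0$, and

$$\operatorname{diam}P_0K\le m:=2(d_0+1)\sqrt{d_0},\qquad4\le m\le CN^{3/2}.$$

**(ii) A small net.** Each section $K_y=\{\theta\in K:Q_0\theta=y\}$ has diameter at most $m$. Let $\mathcal C$ be a maximal $\sqrt{8N}$-separated subset of $K_y$, and let $\theta$ be uniform on $\mathcal C$. By (A1) and Lemma 3.1(a),

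$$J(\theta,1)\le\int_1^\infty\frac{\min(sR,m^2)}{2s^2}\,ds\le R\log m+\frac12 .$$

The point of $\mathcal C$ nearest to the Bayes estimate differs from $\theta$ with probability at most $R/(2N)\le1/2$. Fano's inequality gives $\log|\mathcal C|\le2J(\theta,1)+2\le CN\ell$.

By John's theorem, after a translation there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset Q_0K\subset d_0\mathcal E$. Choose at most $(1+2d_0m)^{d_0}$ points $y\in Q_0K$ such that the sets $y+\mathcal E/m$ cover $Q_0K$.

Given $\theta\in K$, one of these points satisfies $y-(1-1/m)Q_0\theta\in\mathcal E/m$. This difference equals $Q_0b/m$ for some $b\in K$. Then

$$\theta^*=(1-1/m)\theta+b/m\in K_y,\qquad|P_0(\theta^*-\theta)|\le1 .$$

So the projections of the sets $\mathcal C$ for these sections form a $4\sqrt N$-net of $P_0K$.

Let $T$ be the set of differences of the points of this net. Put $K_0=P_0(K-K)\subset mB$ and $\beta=8\sqrt N$. Then $T$ is symmetric, and

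$$T\subset K_0\subset T+\beta B,\qquad\log|T|\le CN\ell .$$

From now on we work in $H_0^\perp$. Let $\Delta$ be the convex hull of $T$, and let $k=\lceil2\log_2m\rceil\le C\ell$.

**(iii) Short vectors of $\Delta$ correlate little with the noise.** Since $K_0$ is convex, for any $x,y\in T$ we can fix a point $x\circ y\in T$ within distance $\beta$ of $(x+y)/2$. Call $(x+y)/2-x\circ y$ a rounding error. Let $\omega$ be the maximum of $|\langle G,u\rangle|/|u|$ over the nonzero vectors $u$ that belong to $T$ or are rounding errors, with $\omega=0$ if there are none. There are at most $|T|+|T|^2$ such vectors, so $E\omega^2\le CN\ell$. We claim that

$$\langle G,x\rangle\le\omega\,(|x|+3k\beta)\qquad\text{for all }x\in\Delta. \tag{16}$$

Fix $G$ and $x$. Draw $2^k$ independent points of $T$, each with mean $x$, and let $\bar x$ be their average. Then $E|\bar x|\le|x|+m2^{-k/2}\le|x|+1$.

Combine the points in pairs with $\circ$, and repeat until one point $x^*\in T$ remains. Then $\bar x=x^*+e_1+\dots+e_k$, where $e_j$ is the average of the rounding errors made in round $j$. We have $|e_j|\le\beta$ and $\langle G,e_j\rangle\le\omega\beta$. Hence

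$$\langle G,\bar x\rangle\le\omega|x^*|+k\omega\beta\le\omega(|\bar x|+2k\beta).$$

Averaging over the sample proves (16).

**(iv) A bound on singular values.** Let $F$ be a measurable map into $\Delta$. Write the singular value decomposition

$$\Psi_F:=E\,F(G)G^{\mathsf T}=\sum_is_iu_iv_i^{\mathsf T}.$$

We claim that

$$\gamma:=\sum_i\min(s_i,1)\le CN\ell^3. \tag{17}$$

Let $O=\sum_i\min(1,1/s_i)\,v_iu_i^{\mathsf T}$, which is a contraction, and put

$$F_1(G)=E\big[F(OG+(I-OO^{\mathsf T})^{1/2}G')\mid G\big].$$

This map takes values in $\Delta$. Its Hermite component of degree one is $\Psi_FOG$, and $\Psi_FO=\sum_i\min(s_i,1)u_iu_i^{\mathsf T}$.

Bernstein's inequality gives $|q'(0)|\le2k\max_{|t|\le1/2}|q(t)|$ for polynomials of degree at most $k$. By the Hahn–Banach theorem there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2k$, with $\int q\,d\nu=q'(0)$ for all such $q$. Put

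$$F_2(G)=\int E\big[F_1(tG+\sqrt{1-t^2}\,G')\mid G\big]\,d\nu(t).$$

Since $\Delta$ is convex and symmetric, $F_2$ takes values in $2k\Delta$.

In passing from $F_1$ to $F_2$, the Hermite component of degree $j$ is multiplied by $\int t^jd\nu$. This factor is $1$ for $j=1$ and $0$ for the other $j\le k$. For $j>k$ its absolute value is at most $k2^{-k}$. Since $k2^{-k}m\le2$,

$$E\langle G,F_2(G)\rangle=\gamma,\qquad\|F_2(G)\|_2\le\sqrt\gamma+2 .$$

Applying (16) to $F_2(G)/(2k)$ gives

$$\gamma\le\|\omega\|_2\big(\sqrt\gamma+2+6k^2\beta\big)\le C\sqrt{N\ell}\,\big(\sqrt\gamma+\ell^2\sqrt N\big),$$

and (17) follows.

**(v) Choice of the subspace.** For a symmetric matrix $0\le A\le I$, the symmetry of $T$ gives $w(AT)=\sup_F\operatorname{tr}(A\Psi_F)$. The matrices $\Psi_F$ form a convex set, so by the minimax theorem

$$\min_{0\le A\le I}\{w(AT)+\operatorname{tr}(I-A)\}=\sup_F\ \min_{0\le A\le I}\{\operatorname{tr}(A\Psi_F)+\operatorname{tr}(I-A)\}.$$

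For a given $F$, let $A$ be the projection onto the span of the $v_i$ with $s_i\le1$. The expression in braces on the right is then at most $\sum_i\min(s_i,1)$. By (17), there is a single $A$ with

$$w(AT)+\operatorname{tr}(I-A)\le CN\ell^3 .$$

Let $H_1\subset H_0^\perp$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$. Then $\dim H_1\le2\operatorname{tr}(I-A)$. Put $H=H_0\oplus H_1$, let $P$ be the projection onto $H^\perp$, and let $S=PT$. On $H_0^\perp$ we have $P\le4A^2$, so (A4) gives $w(S)\le2w(AT)$. Finally, $P(K-K)=PK_0\subset S+\beta B$. This proves (8). □
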